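\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Convergence Proof for Accelerated Zero-Order SGD under the ``Overparametrization'' Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for AZO-SGD}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the theorem of Lobanov and Gasnikov on AZO-SGD, an accelerated method that uses noisy function values and requires a bound on the gradient variance only at the solution. We give a short proof with two ingredients. The slack in the convexity inequality cancels the state-dependent variance within each step, and a single scalar estimate controls both the bias and the second moment of the gradient approximation. The original statement needs a correction: the term $LR^2/\eps$ in its oracle complexity must be $dLR^2/\eps$. A model example shows that no two-point method avoids this factor. We prove the corrected theorem with the original iteration complexity and with an admissible noise level that is $\sqrt d$ times larger. Up to constants, it contains the original oracle bound in every regime where that bound is true.
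\end{abstract}

\section{Introduction}\label{sec:intro}

In black-box optimization a method sees only values of the objective, and an adversary may shift each value by as much as $\Delta$. Three quantities describe such a method: the number $N$ of sequential iterations, the number $T$ of oracle calls, and the noise level $\Delta$ that it tolerates. For overparameterized models one wants bounds in terms of the gradient variance $\sigma_*^2$ at the solution, since this variance vanishes when the model fits all the data.

Lobanov and Gasnikov \cite{LG} treat this setting by running the accelerated method AC-SA \cite{Lan,WS} with a randomized finite difference in place of the gradient. They call the result AZO-SGD. Their main theorem \cite[Theorem~2]{LG} concerns convex $L$-smooth losses on $\mathbb{R}^d$ whose mean has a minimizer of norm at most $R$. It asserts that, with smoothing parameter $\tau\le\eps/(LR)$, the method reaches accuracy $\eps$ with
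\begin{equation}\label{eq:claim}
N=\mathcal{O}\Big(\sqrt{\frac{LR^2}{\eps}}\Big),\quad
T=\mathcal{O}\Big(\max\Big\{\frac{LR^2}{\eps},\frac{d\sigma_*^2R^2}{\eps^2}\Big\}\Big),\quad
\Delta\le\frac{\eps^2}{dLR^2}.
\end{equation}
Their argument transfers the variance from the query point to the output sequence and absorbs it using the weight of the previous iteration. It then bounds the bias by Stokes' theorem, bounds the second moment by the Poincar\'e inequality, and balances nine error terms.

Our aim is a simpler proof. As printed, however, \eqref{eq:claim} is false: for $\sigma_*=0$ it promises a number of function values that does not depend on $d$. We therefore also repair the statement. The contributions are the following.
\begin{itemize}
\item We analyze biased AC-SA by one telescoping inequality, with no transfer of variance between points or iterations (Theorem~\ref{th:biased}). This recovers \cite[Theorem~1]{LG} in full.
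\item We prove \eqref{eq:claim} for the same method and under the same assumptions, with $dLR^2/\eps$ as the first term of $T$ and with noise level $\eps^2/(\sqrt d\,LR^2)$ (Theorem~\ref{th:main}). At the original noise level, Taylor's formula is the only tool needed for the finite difference. The one result we quote is the textbook characterization of smooth convex functions.
\item We show that the added factor $d$ is necessary for every two-point method (Proposition~\ref{pr:lower}).
\end{itemize}

\subsection{Related works}

\paragraph{Adversarial noise.}
Viewing a finite difference as a directional derivative plus a scalar error is the approach of Dvurechensky, Gorbunov and Gasnikov \cite{DGG,GDG}. That value noise causes a bias of order $\sqrt d\,\Delta/\tau$ is known from \cite{Gas,Dvi}. Second-moment bounds linear in $d$ are usually derived from concentration of measure \cite{Shamir} or from the Poincar\'e inequality \cite{Akh}. To cover all $\tau\le\eps/(LR)$ we need one bound of this type, and we prove it in a few lines by the rotation argument of Maurey and Pisier \cite{Pisier} (see \cite{BV} for rotation-invariant measures).

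\paragraph{SGD type algorithms.}
AC-SA and the outline of its analysis are due to Lan \cite{Lan}. Woodworth and Srebro \cite{WS} obtained its rate in terms of $\sigma_*$, and \cite{LG} follows their proof. The dimension-free term of \eqref{eq:claim} reappears in \cite{Bych} and, through that paper, in \cite{Suv}. Guillaume and Chhor \cite{GC} prove an $\mathcal{O}(d/k)$ rate for $k$ steps of non-accelerated zero-order SGD under interpolation, which agrees with the corrected term. Dorn et al.\ \cite{Dorn} study adaptive accelerated two-point methods under a uniform second-moment bound.

\paragraph{Gradient noise assumptions.}
Ilandarideva et al.\ \cite{IJLL} bound the variance at $x$ through $f(x)-f^*$. To obtain optimal rates they either transfer it to the output sequence or change the method. We bound it through a Bregman distance, which the convexity inequality supplies at the query point itself. This device is not ours. It is familiar from accelerated variance reduction \cite{Katyusha}. Closest to our use is the work of Rodomanov, Jiang and Stich \cite[Section~5]{RJS}, who derive the $\sigma_*$ rate from a Bregman-type variance condition for an inexact accelerated method with AdaGrad steps. Theorem~\ref{th:biased} is a fixed-step version of that idea with additive bias.

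\subsection{Notations}
The symbols $\ip{\cdot}{\cdot}$ and $\nm{\cdot}$ refer to the Euclidean structure of $\mathbb{R}^d$, and $\Pi$ is the projection onto the ball $\{x:\nm{x}\le R\}$. The vector $e$ is uniform on the unit sphere and independent of the sample $\xi$. The notation $\mathcal{O}(\cdot)$ hides universal constants only.

\subsection{Paper Organization}
Section~\ref{sec:prelim} lists the assumptions. Sections~\ref{sec:biased} and~\ref{sec:main} state the first-order and zero-order theorems. Section~\ref{sec:example} gives the example that forces the correction, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Technical Preliminaries}\label{sec:prelim}

The problem is
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\mathbb{R}^d}\big\{f(x):=\E f(x,\xi)\big\},
\end{equation}
and Assumptions~\ref{as:convex}--\ref{as:noise} below are those of \cite{LG}.

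\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\subsection{Assumptions on the Objective Function}

\begin{assumption}\label{as:convex}
Almost surely, $f(\cdot,\xi)$ is non-negative, differentiable and convex.
\end{assumption}

\begin{assumption}\label{as:smooth}
Almost surely, for all $x,y\in\mathbb{R}^d$,
\[
f(y,\xi)\le f(x,\xi)+\ip{\nabla f(x,\xi)}{y-x}+\tfrac L2\nm{y-x}^2 .
\]
\end{assumption}

\begin{assumption}\label{as:min}
Problem \eqref{eq:problem} has a solution $x^*$ with $\nm{x^*}\le R$.
\end{assumption}

The central quantity of the proof is the gap at $x^*$ between $f$ and its tangent at $x$:
\[
D(x):=f^*-f(x)-\ip{\nabla f(x)}{x^*-x}\ \ge 0 .
\]

\subsection{Assumptions on the Gradient Oracle}

Since $\nabla f(x^*)=0$, the overparameterization condition takes the following form.

\begin{assumption}\label{as:noise}
$\E\nm{\nabla f(x^*,\xi)}^2\le\sigma_*^2$.
\end{assumption}

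The next definition covers both inexact stochastic gradients and finite differences.

\begin{definition}[Gradient Oracle]\label{def:oracle}
A random vector $\g(x)$ is a $(\zeta,M,\sigma^2)$-oracle if, for all $x\in\mathbb{R}^d$,
\[
\nm{\E\g(x)-\nabla f(x)}\le\zeta,\qquad
\E\nm{\g(x)-\E\g(x)}^2\le M D(x)+\sigma^2 .
\]
\end{definition}

\section{Accelerated SGD with Biased Gradient}\label{sec:biased}

Algorithm~\ref{alg} is the iteration used in \cite{WS,LG}. Throughout we assume $\nm{x_0-x^*}\le 2R$, which holds whenever $\nm{x_0}\le R$. The proof in \cite{LG} uses the stronger condition $\nm{x_0-x^*}\le R$.

\begin{algorithm}[h]
\caption{Biased AC-SA}\label{alg}
\textbf{Input}: $x_0^{ag}=x_0$, integers $N,B\ge1$, step parameter $\gamma>0$.
\begin{algorithmic}[1]
\For{$k=0,\dots,N-1$}
\State $\beta_k=1+k/6$, \quad $\gamma_k=\gamma(k+1)$
\State $x_k^{md}=\beta_k^{-1}x_k+(1-\beta_k^{-1})x_k^{ag}$
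\State $\g_k=$ the average of $B$ fresh independent copies of $\g(x_k^{md})$
\State $x_{k+1}=\Pi(x_k-\gamma_k\g_k)$
\State $x_{k+1}^{ag}=\beta_k^{-1}x_{k+1}+(1-\beta_k^{-1})x_k^{ag}$
\EndFor
\end{algorithmic}
\textbf{Output}: $x_N^{ag}$.
\end{algorithm}

\begin{theorem}[Convergence of Biased AC-SA]\label{th:biased}
Let $f$ be convex and $L$-smooth, let Assumption~\ref{as:min} hold, and let $\g$ be a $(\zeta,M,\sigma^2)$-oracle. If $\gamma\le\min\{\frac1{12L},\frac{B}{MN}\}$, then Algorithm~\ref{alg} satisfies
\[
\E f(x_N^{ag})-f^*\le\frac{12R^2}{\gamma N^2}+6\zeta R+3\gamma N\Big(\zeta^2+\frac{\sigma^2}{B}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:biased}. To recover \cite[Theorem~1]{LG}, take $\g(x)=\nabla f(x,\xi)+\mathbf{b}(x)$ with $\nm{\mathbf{b}(x)}\le\zeta$. Under Assumptions~\ref{as:convex}--\ref{as:noise} this is a $(\zeta,4L,2\sigma_*^2)$-oracle, by \eqref{eq:moment} below. The step
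\begin{equation}\label{eq:rule}
\gamma=\min\Big\{\frac1{12L},\ \frac{B}{24L(N+1)},\ \sqrt{\frac{BR^2}{\sigma_*^2N^3}}\Big\}
\end{equation}
of \cite[Appendix~B]{LG} is then admissible. Bounding $1/\gamma$ by the sum of the three reciprocals gives
\[
\E f(x_N^{ag})-f^*\le\frac{144LR^2}{N^2}+\frac{576LR^2}{BN}+\frac{18\sigma_*R}{\sqrt{BN}}+6\zeta R+\frac{\zeta^2N}{4L}.
\]

\section{Main Result}\label{sec:main}

Now only the values $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$ are available, where $\delta$ is a measurable function with $|\delta|\le\Delta$. AZO-SGD is Algorithm~\ref{alg} with the gradient approximation
\begin{equation}\label{eq:approx}
\g(x)=\frac{d}{2\tau}\big(f_\delta(x+\tau e,\xi)-f_\delta(x-\tau e,\xi)\big)\,e .
\end{equation}
It makes $T=2NB$ oracle calls. We may assume $\eps\le LR^2$, because $f(0)-f^*\le LR^2/2$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:convex}--\ref{as:noise} hold, and let
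\[
0<\eps\le LR^2,\qquad 0<\tau\le\frac{\eps}{LR},\qquad \Delta\le\frac{\eps\tau}{\sqrt d\,R}.
\]
Run AZO-SGD with
\[
N=\Big\lceil\sqrt{\frac{LR^2}{\eps}}\Big\rceil,\qquad
B=\Big\lceil 4dN\max\Big\{1,\frac{\sigma_*^2}{L\eps}\Big\}\Big\rceil,\qquad
\gamma=\frac1{12L}.
\]
Then
\[
\E f(x_N^{ag})-f^*\le185\,\eps
\qquad\text{and}\qquad
T\le40\max\Big\{\frac{dLR^2}{\eps},\ \frac{d\sigma_*^2R^2}{\eps^2}\Big\}.
\]
\end{theorem}

Applying the theorem to $\eps/185$ gives accuracy $\eps$ and changes only universal constants. The same convention is implicit in \cite{LG}, where each of nine terms is bounded by $\eps$. At $\tau=\eps/(LR)$, the value chosen in the proof of \cite{LG}, the admissible noise is
\[
\Delta\le\frac{\eps^2}{\sqrt d\,LR^2}.
\]
The smaller level in \eqref{eq:claim} is admissible for every $\tau$ between $\eps/(\sqrt d\,LR)$ and $\eps/(LR)$. The bound on $T$ coincides with that in \eqref{eq:claim} when $\sigma_*^2\ge L\eps$; Section~\ref{sec:example} deals with the remaining case. The proof of Theorem~\ref{th:main} is in Appendix~\ref{app:main}.

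\begin{remark}[Step size]
Our $\gamma$ is the value given by rule \eqref{eq:rule}. Indeed, $B\ge2(N+1)$, and $N^2\le4LR^2/\eps$ gives $BR^2/(\sigma_*^2N^3)\ge1/L^2$. The pseudocode of \cite{LG}, unlike its proof, has $Lf^*$ in place of $\sigma_*^2$. That version gives the same step whenever $Lf^*\le\sigma_*^2$. It cannot be used in general, since adding a large constant to the losses drives it to zero and leaves $\sigma_*$ and \eqref{eq:approx} unchanged.
\end{remark}

\begin{remark}[Reading of the noise condition]
Suppose that $f(\cdot,\xi)=f$, that $\nm{x_0}\le R$, and that $|f-f(x_0)|\le\Delta$ within distance $\tau$ of $x_0$. Taking $\delta=f(x_0)-f$ there keeps AZO-SGD at $x_0$ forever. For fixed $\Delta>0$ this happens for all small $\tau$, so the bound on $\Delta$ must depend on $\tau$.

The same adversary shows that \eqref{eq:claim} must be read up to constants. Let $d=1$, $\tau=\eps/(LR)$, $\Delta=\eps^2/(LR^2)=L\tau^2$ and $x_0=-R$. Let $f(x)=\frac L2(x-R)^2$ for $|x-R|\le\tau$, continued by its tangents elsewhere. Then $f$ is $L\tau$-Lipschitz, so the method can be held at $x_0$, where the error is $2\eps-L\tau^2/2\ge3\eps/2$.
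\end{remark}

\section{Model Example}\label{sec:example}

A \emph{two-point method} with $T$ calls works in $T/2$ rounds. In round $j$ it chooses two points, using earlier answers and its own randomness, and receives the values of $f(\cdot,\xi_j)$ at both, for a fresh sample $\xi_j$. AZO-SGD is such a method for any choice of its parameters. Consider
\begin{equation}\label{eq:example}
f(x,\xi)=\xi\,\frac L2\nm{x-x^*}^2,\qquad
\xi\sim\mathrm{Bernoulli}(p),\qquad \nm{x^*}=R,\qquad \delta=0 .
\end{equation}
Assumptions~\ref{as:convex}--\ref{as:noise} hold with $f^*=0$ and any $\sigma_*\ge0$. The approximation \eqref{eq:approx} also vanishes at $x^*$, so it satisfies the variance condition that \cite{LG} imposes on it.

\begin{proposition}\label{pr:lower}
Let $0<\eps\le LR^2/4$ and $p=4\eps/(LR^2)$. If a two-point method has expected error at most $\eps$ on \eqref{eq:example} for every $x^*$ of norm $R$, then $T\ge dLR^2/(8\eps)$.
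\end{proposition}

The proof is in Appendix~\ref{app:lower}; it is not used in the proof of Theorem~\ref{th:main}. Taking $\sigma_*=0$ and $d$ large refutes \eqref{eq:claim}. For $p=1$ the counterexample is deterministic. The gap in \cite{LG} is the substitution of the second moment of \eqref{eq:approx} at $x^*$ into a theorem proved for gradients of $L$-smooth convex losses. In the terms of Definition~\ref{def:oracle}, randomizing the direction multiplies both $\sigma^2$ and $M$ by a factor of order $d$, and only the first effect is counted there.

The proposition also shows that the correction loses nothing. Suppose that, for some $d,L,R,\sigma_*$ and $\eps\le LR^2/4$, the budget $T$ of \eqref{eq:claim} does suffice for all problems satisfying Assumptions~\ref{as:convex}--\ref{as:noise}. These include \eqref{eq:example}, so that budget is at least $dLR^2/(8\eps)$. The budget of Theorem~\ref{th:main} is then within a constant factor of it.

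\section{Conclusion}\label{sec:concl}

The analysis of AZO-SGD reduces to two steps: keep the term $D(x_k^{md})$ in the convexity inequality, and estimate the scalar remainder of the finite difference. Together they give the iteration complexity stated in \cite{LG}, the corrected oracle complexity, and a larger admissible noise level. We do not claim that this noise level is optimal, and we have not considered the non-Euclidean extension mentioned in a remark of \cite{LG}.

\appendix
\begin{center}\LARGE\bf APPENDIX\end{center}

\section{Auxiliary Facts and Results}

\subsection{Smooth convex functions}
Let $\psi$ be convex and differentiable on $\mathbb{R}^d$ and satisfy the inequality of Assumption~\ref{as:smooth}. By \cite[Theorem~2.1.5]{Nes}, $\nabla\psi$ is $L$-Lipschitz and, for all $x,z$,
\[
\nm{\nabla\psi(x)-\nabla\psi(z)}^2\le2L\big(\psi(z)-\psi(x)-\ip{\nabla\psi(x)}{z-x}\big).
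\]
Under Assumptions~\ref{as:convex}--\ref{as:noise} the gradients $\nabla f(x,\xi)$ are therefore integrable. Averaging the convexity and smoothness inequalities shows that $f$ is convex and $L$-smooth, with $\nabla f(x)=\E\nabla f(x,\xi)$. The choice $\psi=f(\cdot,\xi)$, $z=x^*$ gives
\begin{equation}\label{eq:moment}
\E\nm{\nabla f(x,\xi)}^2\le2\E\nm{\nabla f(x,\xi)-\nabla f(x^*,\xi)}^2+2\sigma_*^2\le4LD(x)+2\sigma_*^2 .
\end{equation}

\subsection{Uniform directions}
By symmetry $\E[ee^\top]=I/d$. Hence, for every $a\in\mathbb{R}^d$,
\begin{equation}\label{eq:iso}
d\,\E[\ip{a}{e}e]=a,\qquad \E\ip{a}{e}^2=\nm{a}^2/d .
\end{equation}

\section{Proof of Theorem~\ref{th:biased}}\label{app:biased}

Put
\[
F_k=f(x_k^{ag})-f^*\ge0,\qquad A_k=\frac{\gamma k(k+5)}{6},\qquad
\Phi_k=A_kF_k+\tfrac12\nm{x_k-x^*}^2 .
\]
The parameters satisfy $\beta_k\gamma_k=A_{k+1}$, $(\beta_k-1)\gamma_k\le A_k$ and $2L\gamma_k\le\beta_k$.

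Fix $k<N$ and write $y=x_k^{md}$, $h=x_{k+1}-x_k$ and $\theta=\g_k-\nabla f(y)$. The tangent $\ell(x)=f(y)+\ip{\nabla f(y)}{x-y}$ satisfies $\ell\le f$ and $\ell(x^*)=f^*-D(y)$. Since $x_{k+1}^{ag}-y=h/\beta_k$, smoothness gives
\begin{align*}
\beta_kf(x_{k+1}^{ag})
&\le(\beta_k-1)\ell(x_k^{ag})+\ell(x_{k+1})+\frac{L}{2\beta_k}\nm{h}^2\\
&\le(\beta_k-1)f(x_k^{ag})+f^*-D(y)+\ip{\nabla f(y)}{x_{k+1}-x^*}+\frac{L}{2\beta_k}\nm{h}^2 .
\end{align*}
Subtract $\beta_kf^*$ and multiply by $\gamma_k$:
\begin{equation}\label{eq:s1}
A_{k+1}F_{k+1}\le A_kF_k-\gamma_kD(y)+\gamma_k\ip{\g_k-\theta}{x_{k+1}-x^*}+\tfrac14\nm{h}^2 .
\end{equation}
As $\nm{x^*}\le R$, the projection satisfies $\ip{x_k-\gamma_k\g_k-x_{k+1}}{x^*-x_{k+1}}\le0$, that is,
\begin{equation}\label{eq:s2}
\gamma_k\ip{\g_k}{x_{k+1}-x^*}\le\tfrac12\nm{x_k-x^*}^2-\tfrac12\nm{x_{k+1}-x^*}^2-\tfrac12\nm{h}^2 .
\end{equation}
Young's inequality gives
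\begin{equation}\label{eq:s3}
-\gamma_k\ip{\theta}{x_{k+1}-x^*}\le-\gamma_k\ip{\theta}{x_k-x^*}+\gamma_k^2\nm{\theta}^2+\tfrac14\nm{h}^2 .
\end{equation}
In the sum of \eqref{eq:s1}--\eqref{eq:s3} the terms $\nm{h}^2$ cancel, leaving
\[
\Phi_{k+1}-\Phi_k\le\gamma_k\big(\gamma_k\nm{\theta}^2-D(y)-\ip{\theta}{x_k-x^*}\big).
\]
Let $\E_k$ denote expectation given the first $k$ iterations. By Definition~\ref{def:oracle} and independence within the batch,
\[
\nm{\E_k\theta}\le\zeta,\qquad \E_k\nm{\theta}^2\le\zeta^2+\frac{MD(y)+\sigma^2}{B}.
\]
Because $\gamma_k\le\gamma N\le B/M$, the term $-D(y)$ absorbs $\gamma_kMD(y)/B$. With $\nm{x_k-x^*}\le2R$ we obtain
\[
\E_k\Phi_{k+1}-\Phi_k\le\gamma_k\Big(2\zeta R+\gamma N\Big(\zeta^2+\frac{\sigma^2}{B}\Big)\Big).
\]
Take expectations, sum over $k<N$ and divide by $A_N$. The theorem follows, since $\Phi_0\le2R^2$, $A_N\ge\gamma N^2/6$ and $\sum_{k<N}\gamma_k=\gamma N(N+1)/2\le3A_N$. \qed

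\section{Proof of the Theorem on the Convergence of AZO-SGD}\label{app:main}

Put $\zeta=4\eps/R$. For given $x$ and $\xi$, let $a=\nabla f(x,\xi)$ and $\varphi(u)=f(x+\tau u,\xi)/\tau-\ip{a}{u}$. Then \eqref{eq:approx} reads
\[
\g(x)=d\big(\ip{a}{e}+r\big)e,\qquad
r=\frac{\varphi(e)-\varphi(-e)}{2}+\frac{\delta(x+\tau e)-\delta(x-\tau e)}{2\tau}.
\]

\paragraph{Remainder of gradient approximation.}
We claim that
\begin{equation}\label{eq:r}
\E r^2\le\zeta^2/d .
\end{equation}
For $\tau=\eps/(\sqrt d\,LR)$, where our noise condition is exactly that of \eqref{eq:claim}, this is immediate. Assumptions~\ref{as:convex} and~\ref{as:smooth} give $0\le\varphi(\pm e)-\varphi(0)\le L\tau/2$, so $|r|\le L\tau/4+\Delta/\tau\le\zeta/\sqrt d$.

To cover every $\tau\le\eps/(LR)$, fix $\xi$ and note that $\nm{\nabla\varphi}\le L\tau$ on the unit ball. Let $d\ge2$. Given $e$, let $v$ be a uniform unit vector orthogonal to $e$. The half-circle $e_t=e\cos t+v\sin t$, $0\le t\le\pi$, joins $e$ to $-e$. Each pair $(e_t,\dot e_t)$ is orthonormal with a rotation-invariant law, so it is distributed as $(e,v)$. By Cauchy--Schwarz, and by \eqref{eq:iso} applied in $e^\perp$,
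\begin{align*}
\E\big(\varphi(e)-\varphi(-e)\big)^2
&=\E\Big(\int_0^\pi\ip{\nabla\varphi(e_t)}{\dot e_t}\,dt\Big)^2\\
&\le\pi^2\,\E\ip{\nabla\varphi(e)}{v}^2\le\frac{\pi^2L^2\tau^2}{d-1}\le\frac{36L^2\tau^2}{d}.
\end{align*}
The final bound also holds for $d=1$, where $|\varphi(1)-\varphi(-1)|\le2L\tau$. Hence $(\E r^2)^{1/2}\le3L\tau/\sqrt d+\Delta/\tau\le\zeta/\sqrt d$, which is \eqref{eq:r}.

\paragraph{Bias of gradient approximation.}
For every unit vector $u$, \eqref{eq:iso}, Cauchy--Schwarz and \eqref{eq:r} give
\[
\ip{\E\g(x)-\nabla f(x)}{u}=d\,\E[r\ip{e}{u}]\le d\cdot\frac{\zeta}{\sqrt d}\cdot\frac1{\sqrt d}=\zeta .
\]

\paragraph{Second moment of gradient approximation.}
By \eqref{eq:iso}, \eqref{eq:r} and \eqref{eq:moment},
\[
\E\nm{\g(x)}^2=d^2\,\E\big(\ip{a}{e}+r\big)^2\le2d\big(\E\nm{a}^2+\zeta^2\big)\le8dL\,D(x)+4d\sigma_*^2+2d\zeta^2 .
\]

\paragraph{Proof of Theorem~\ref{th:main}.}
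We have shown that $\g$ is a $(\zeta,M,\sigma^2)$-oracle with $M=8dL$ and $\sigma^2=4d\sigma_*^2+2d\zeta^2$. The choice of $B$ gives $B/(MN)\ge1/(2L)\ge\gamma$ and $\sigma^2/B\le L\eps/N+\zeta^2$. Also $N\le2\sqrt{LR^2/\eps}\le2LR^2/\eps$. Theorem~\ref{th:biased} yields
\[
\E f(x_N^{ag})-f^*\le\frac{144LR^2}{N^2}+6\zeta R+\frac{N\zeta^2}{2L}+\frac\eps4
\le\Big(144+24+16+\frac14\Big)\eps\le185\,\eps .
\]
Finally,
\[
T=2NB\le10\,dN^2\max\Big\{1,\frac{\sigma_*^2}{L\eps}\Big\}
\le40\max\Big\{\frac{dLR^2}{\eps},\frac{d\sigma_*^2R^2}{\eps^2}\Big\}.
\]
\qed

\section{Proof of Proposition~\ref{pr:lower}}\label{app:lower}

The argument combines a standard dimension count with rarely informative samples, a device used for first-order lower bounds in \cite{WS}.

Draw $x^*$ uniformly from the sphere of radius $R$. Condition on the samples $\xi_j$ and on the randomness of the method, which are independent of $x^*$. A call with $\xi_j=0$ returns $0$. Each of the other $m=2\sum_j\xi_j$ calls returns $\frac L2(\nm{x}^2+R^2)-L\ip{x}{x^*}$ at its query point $x$, which is one linear measurement of $x^*$. We claim that the output $\hat x$ satisfies
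\begin{equation}\label{eq:count}
\E\nm{\hat x-x^*}^2\ge R^2(1-m/d).
\end{equation}

This is trivial for $m\ge d$, so let $m<d$. Orthonormalize the measurements, and replace each redundant one by a new direction, which only adds information. The method then observes $\ip{u_1}{x^*},\dots,\ip{u_m}{x^*}$, where the $u_i$ are orthonormal and each is determined by the earlier answers.

Let $z_i$ be the component of $x^*$ orthogonal to $u_1,\dots,u_i$. Given the first $i$ answers, $z_i$ is uniform on a centered sphere in that $(d-i)$-dimensional complement. This follows by induction: fixing one coordinate of a uniform point on a sphere leaves the other coordinates uniform on a sphere. Therefore
\[
\E\nm{z_{i+1}}^2=\Big(1-\frac1{d-i}\Big)\E\nm{z_i}^2,
\qquad\text{and so}\qquad
\E\nm{z_m}^2=R^2\,\frac{d-m}{d}.
\]
Given all $m$ answers, $\hat x$ and $x^*-z_m$ are fixed and $z_m$ has mean zero. This proves \eqref{eq:count}.

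Now remove the conditioning. Since $\E m=pT$,
\[
\eps\ge\E f(\hat x)-f^*=\frac{pL}{2}\,\E\nm{\hat x-x^*}^2\ge2\eps\Big(1-\frac{pT}{d}\Big).
\]
Thus $T\ge d/(2p)=dLR^2/(8\eps)$. \qed

\end{document}
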